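# A Short Proof that the Assignment Problem of Second Order is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Assignment Problem of Second Order (AP2) asks for a cheapest cycle cover when costs are attached to triples of consecutive vertices. Fischer, Jäger, Lau and Molitor proved that AP2 is NP-hard. We give a proof of a few lines, in which the elements of a Three-Dimensional Matching instance are the vertices and its triples define the costs. There are no auxiliary vertices, and the cycles of a solution are never analysed. We also give an independent short reduction from SAT, which relies only on Cook's theorem. Both reductions use only the costs 0 and 1 on triples of distinct vertices, and the first adapts to symmetric costs.

**Keywords:** Assignment Problem of Second Order, Quadratic Cycle Cover Problem, Three-Dimensional Matching, NP-hardness.

**MSC 2020:** 90C27, 68Q17

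## 1 Introduction

Fitting a permuted Markov model of order two to a family of DNA binding sites leads to an ordering problem whose costs depend on three consecutive positions. This application gave rise to the *Traveling Salesman Problem of Second Order* [4, 7]. If a set of disjoint cycles is accepted in place of one tour, one obtains the *Assignment Problem of Second Order* (AP2), now also called the *Quadratic Cycle Cover Problem*. With costs on arcs, this relaxation is solvable in polynomial time [10]. With costs on triples it is NP-hard. This is the main complexity result of Fischer, Jäger, Lau and Molitor [4, Theorem 3.2], and it is the result we prove here.

The closest earlier work consists of two direct proofs for the general problem. The proof in [4] starts from SAT. It builds two oppositely directed cycles for each variable, adds detours through clause vertices, and determines which cycles can occur in a solution of cost 0. De Meijer and Sotirov [11, Theorem 1] start from the Quadratic Assignment Problem. For $q$ facilities they use $q^3-q$ vertices, arranged in cells and groups that are joined by connection and relink nodes. They obtain strong NP-hardness and inapproximability.

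Hardness is also known for restricted versions, with angular costs [1], with reload costs [5], and with forbidden transitions taken from prescribed classes [3, 9]. We neither use nor reprove these finer results.

Our observation is that each vertex $y$ of a cycle cover determines the triple (predecessor of $y$, $y$, successor of $y$), and that no two of these triples agree in any coordinate. This is exactly the constraint of Three-Dimensional Matching (3DM), so nothing has to be built to enforce it. We charge only triples whose middle vertex lies in a designated set. Woods and Punnen use the same device for a restricted tour problem [12, Theorem 5.5]. We know of no earlier appearance of our reduction.

Section 2 fixes the notation, and Section 3 contains the complete proof. To show that the saving does not depend on starting from 3DM, Section 4 gives a second proof from unrestricted SAT, the starting point of [4]. Section 5 treats symmetric costs, and Section 6 concludes.

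## 2 Notations and Definitions

**AP2**

An instance consists of a set $V$ of $n\ge 3$ vertices and a cost function $c:V\times V\times V\to\mathbb R\cup\{\infty\}$. As in [4], a triple with a repeated entry has cost $\infty$, so we specify $c$ only on triples of distinct vertices. The instance is *symmetric* if $c(u,v,w)=c(w,v,u)$ for all $u,v,w$.

A *solution* is a permutation $\pi$ of $V$, or equivalently a partition of $V$ into directed cycles. Write $s(v)=\pi(v)$ for the successor of $v$ and $p(v)=\pi^{-1}(v)$ for its predecessor. The task is to minimize

$$c(\pi)=\sum_{v\in V}c\bigl(v,\pi(v),\pi(\pi(v))\bigr)=\sum_{v\in V}c\bigl(p(v),v,s(v)\bigr).$$

Triples with a repeated entry occur exactly on cycles of length 1 or 2.

**3DM**

An instance consists of disjoint sets $X,Y,Z$, each of size $q\ge1$, and a set $T\subseteq X\times Y\times Z$. A *perfect matching* is a set of $q$ triples of $T$, no two of which agree in any coordinate. Deciding whether one exists is one of Karp's original NP-complete problems [8]; see also [6, Section 3.1.2].

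**SAT**

An instance consists of clauses $C_1,\dots,C_m$, each a set of literals over the variables $x_1,\dots,x_r$. Deciding whether some truth assignment makes a literal in every clause true is NP-complete [2].

## 3 AP2 is NP-hard

**Theorem 3.1.** *AP2 is NP-hard. More precisely, it is NP-hard to decide whether a solution of cost 0 exists, even if every triple of distinct vertices has cost 0 or 1.*

*Proof.* Given a 3DM instance, let $V=X\cup Y\cup Z$, and for distinct $u,v,w\in V$ put

$$c(u,v,w)=\begin{cases}1,&\text{if } v\in Y \text{ and } (u,v,w)\notin T,\\ 0,&\text{otherwise.}\end{cases}\tag{1}$$

This takes polynomial time. We claim that $T$ contains a perfect matching if and only if some solution has cost 0.

"⇒" Turn each triple $(x,y,z)$ of the matching into the cycle $x\to y\to z\to x$. These cycles partition $V$, and each has cost 0 by (1).

"⇐" In a solution of cost 0, the $q$ triples $(p(y),y,s(y))$ with $y\in Y$ all belong to $T$. Since $p$ and $s$ are injective, no two of them agree in any coordinate. Hence they form a perfect matching. □

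A solution of cost 0 need not consist of triangles. For example, writing the triples of a perfect matching one after another gives a single tour of cost 0. The proof does not have to exclude such solutions, because it looks only at the two neighbours of each $y\in Y$.

The stronger conclusions of [11, Theorem 1] follow at once.

**Corollary 3.2.** *AP2 is strongly NP-hard. Unless P = NP, it has no polynomial-time approximation algorithm with any constant factor, even for the costs of Theorem 3.1.*

*Proof.* All finite costs are 0 or 1. An approximation algorithm must return a solution of cost 0 whenever one exists. □

**Remark 3.3.** The infinite costs play no role. If (1) is applied to all triples, including those with a repeated entry, the proof is unchanged. It therefore also covers the model of [11], which permits cycles of length 2.

## 4 Polynomial Reduction from SAT to AP2

This section is independent of Section 3. As in [4], there is one vertex per clause, and costs 0 and 1 keep a cycle on a prescribed route. We cover the copies of a false literal so that no clause can use them. This idea is familiar from the textbook reduction to 3DM [6], and the inner cycles of [11] serve a similar purpose.

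**Idea:** Take a table with a row for each literal and a column for each clause. Each variable uses up the row of its false literal. Each clause then needs a free cell of its column, in the row of one of its literals.

Let a SAT instance be given. By adding unused variables and repeating a clause, we may assume $r,m\ge2$. The set $V$ consists of

- a vertex $a_i$ for each variable $x_i$,
- a vertex $b_j$ for each clause $C_j$,
- a *cell* $v_{\ell,j}$ for each of the $2r$ literals $\ell$ and each $j\in\{1,\dots,m\}$.

For $\ell\in\{x_i,\neg x_i\}$ we use $v_{\ell,0}$ as another name for $a_i$. Consider the following rules for a solution.

- **(R1)** At $a_i$: the successor is $v_{x_i,1}$ or $v_{\neg x_i,1}$.
- **(R2)** At $v_{\ell,j}$ with $1\le j<m$: if the predecessor is $v_{\ell,j-1}$, then the successor is $v_{\ell,j+1}$.
- **(R3)** At $b_j$: the successor is $v_{\ell,j}$ for some $\ell\in C_j$.

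For distinct $u,v,w$, put $c(u,v,w)=1$ if predecessor $u$ and successor $w$ violate a rule at $v$, and $c(u,v,w)=0$ otherwise. The instance has $2rm+r+m$ vertices and is computable in polynomial time.

**Theorem 4.1.** *The SAT instance is satisfiable if and only if this AP2 instance has a solution of cost 0.*

*Proof.* "⇒" Fix a satisfying assignment. For each false literal $\ell$, take the row cycle $(v_{\ell,0},v_{\ell,1},\dots,v_{\ell,m})$. For each $j$, take a column cycle that starts at $b_j$ and runs through the $r$ cells $v_{\ell,j}$ with $\ell$ true, beginning with one for which $\ell\in C_j$.

Each variable has exactly one false literal, so these cycles partition $V$. Their lengths are $m+1\ge3$ and $r+1\ge3$. Rules (R1) and (R3) hold by construction. Rule (R2) holds on the row cycles, and its premise fails on the column cycles.

"⇐" A solution of cost 0 obeys all three rules. By (R1), for each $i$ we have $s(a_i)=v_{\ell,1}$ for exactly one $\ell\in\{x_i,\neg x_i\}$. Make this literal false and its negation true. By (R2) and induction on $j$, every false literal $\ell$ satisfies

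$$p(v_{\ell,j})=v_{\ell,j-1}\ne b_j\qquad(1\le j\le m).$$

By (R3), each clause $C_j$ contains a literal $\ell$ with $p(v_{\ell,j})=b_j$. This literal is therefore true. □

Together with Cook's theorem, this proves Theorem 3.1 a second time. Here too, the direction "⇐" needs no classification of the cycles of cost 0.

As an example, take $(x_1\vee x_2)\wedge(\neg x_1\vee\neg x_2)$ with $x_1$ true and $x_2$ false. The row cycles are $(a_1,v_{\neg x_1,1},v_{\neg x_1,2})$ and $(a_2,v_{x_2,1},v_{x_2,2})$. The column cycles are $(b_1,v_{x_1,1},v_{\neg x_2,1})$ and $(b_2,v_{\neg x_2,2},v_{x_1,2})$.

## 5 Customization for Symmetric Instances

Theorem 3.2 of [4] does not require symmetry, and hardness for symmetric costs is known [1, 5]. It also follows from a small change to (1).

**Theorem 5.1.** *Theorem 3.1 remains true for symmetric instances.*

*Proof.* Given a 3DM instance, again let $V=X\cup Y\cup Z$. For distinct $u,v,w$, put $c(u,v,w)=0$ if both of the following hold, and $c(u,v,w)=1$ otherwise:

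1. Each of $X,Y,Z$ contains one of $u,v,w$.
2. If $v\in Y$, then $(u,v,w)\in T$ or $(w,v,u)\in T$.

These costs are symmetric. As before, we show that a perfect matching exists if and only if a solution of cost 0 does.

"⇒" The triangles of a perfect matching have cost 0.

"⇐" By condition 1, each cycle of a solution of cost 0 visits the three sets periodically, either in the order $X,Y,Z$ or in the reverse order. Reverse all cycles of the second kind, which does not change the cost. Now $p(y)\in X$ for every $y\in Y$, so condition 2 gives $(p(y),y,s(y))\in T$. Since $p$ and $s$ are injective, these $q$ triples form a perfect matching. □

## 6 Summary and Future Research

The NP-hardness of AP2 follows from the cost function (1) and the injectivity of a permutation. The same argument gives strong NP-hardness, inapproximability and, with one extra step, the symmetric case. If one starts from SAT instead, three local rules suffice.

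Our reductions use the freedom to choose the cost of each triple separately. It would be interesting to find comparably short proofs for angular costs and for reload costs with two colours, where this freedom is absent.
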